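# Differentially Private Learning with Optimal Margin Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the best dimension-independent margin guarantee that a differentially private (DP) learner can offer for linear classification. Let $m$ be the sample size, $k$ the inverse squared normalized margin, and $\tau$ the smallest margin loss. At constant confidence, and for every $\varepsilon>0$, the optimal excess error is
$$\sqrt{\frac{\tau k}{m}}+\frac km+\frac{k\log(e+\varepsilon m/k)}{\varepsilon m}$$
whenever this quantity is below one. We also determine the dependence on the confidence. For $\varepsilon\le1$, the rate is attained by a single exponential mechanism that returns a halfspace. For arbitrary $\varepsilon$, it is attained by a majority of three halfspaces. Both algorithms are pure DP and do not need to know the margin. The matching lower bound holds even for improper learners with approximate DP.

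## 1 Introduction

Differential privacy [DMNS06] limits what a trained model can reveal about any one training example. For linear classifiers, its worst-case cost grows with the dimension. Margin guarantees avoid this dependence by comparing the learner with the best predictor that classifies most of the sample confidently.

Bassily, Mohri and Suresh [BMS22, Theorem 3.1] proved such a guarantee without assuming separability. Suppose that the features have norm at most $r$. Let $\tau$ be the smallest empirical $\rho$-margin loss of a linear predictor of norm at most $\Lambda$, and let $k=\Lambda^2r^2/\rho^2$. With probability $1-\beta$, their $\varepsilon$-DP algorithm returns a halfspace with error at most
$$\tau+O\left(\sqrt{\frac{\tau k\log^2(m/\beta)}{m}}+\frac{k\log^2(m/\beta)}{m}+\frac{k\log(m/\beta)\log(\sqrt k/\beta)}{\varepsilon m}\right).\tag{1}$$

Which of these logarithmic factors are necessary, and which are due to privacy? A sharper uniform margin bound cannot settle the question. The tight bound of that kind [LS25] still contains the terms $\sqrt{\tau k\log(e/\tau)/m}$ and $k\log(em/k)/m$, with no privacy constraint at all.

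**Main contributions.** We show that the optimal excess error is
$$\Gamma_\varepsilon(\tau,k)=\sqrt{\frac{\tau\,(k+\log\frac1\beta)}{m}}+\frac{k+\log\frac1\beta}{m}+\frac{k\log(e+\frac{\varepsilon m}{k})+\log\frac1\beta}{\varepsilon m}.\tag{2}$$
In Section 3.1, we attain this rate for $\varepsilon\le1$ with a single halfspace. In Section 3.2, we attain it for every $\varepsilon>0$ with a majority of three halfspaces. In Section 4, we prove a matching lower bound.

These results strengthen (1) in four ways:

1. The two statistical terms lose all their logarithmic factors.
2. The privacy term keeps one logarithm, which is necessary.
3. The confidence term $\log(1/\beta)$ is added to $k$ instead of multiplying it.
4. The guarantee holds for all $\Lambda$ and $\rho$ at once, and the algorithms are not given $\Lambda$, $\rho$ or $\beta$.

Like the algorithm behind (1), ours are not computationally efficient.

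### 1.1 Related work

**Prior work on DP learning with a margin.** For separable data, [NUZ20] obtained error $\widetilde O(k/(\varepsilon m))$ and showed that pure DP requires $\Omega(k/\varepsilon)$ examples. Noise-tolerant and robust variants appear in [BCS20, GKMN21]. The efficient approximate-DP algorithm of [WZW25] adapts to the margin and has error $\widetilde O(\sqrt k\,\tau+k/(\varepsilon m))$ for $\varepsilon\le1$. Efficient agnostic learners under assumptions on the marginal distribution are given in [RSS26]. For general classes, [LWY24, LWY25] separate the cost of privacy from that of agnostic learning, up to logarithmic factors. To our knowledge, (1) is the best previous private relative deviation margin bound with coefficient one on $\tau$.

**Prior work on non-private rates.** Relative deviation margin bounds go back to [McA03], whose Gaussian PAC-Bayes argument we use in Lemma A.1. The optimal rate for VC classes at each noise level was found in [MQZ26]. The optimal worst-case agnostic rate for partial concept classes was found in [Zou26]. Majorities of three were studied in [AHLZ24] and proved optimal in the realizable case in [RZ26]. Our Lemma A.4 is an abstract form of the moment argument of [RZ26].

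**Prior work behind the techniques.** Exponential mechanisms with a Gaussian base measure have been used in private convex optimization [GLL22]. In [DKM20], an online learner is fed random margin violations and is shown to reach a near-optimal halfspace with exponentially small but controlled probability. We use a population version of that process as a prior in a chaining argument, in the spirit of [AB07].

## 2 Preliminaries

Let $\mathbb B^d(r)$ be the Euclidean ball of radius $r$. Let $\mathcal D$ be a distribution on $\mathbb B^d(r)\times\{\pm1\}$, and let $S\sim\mathcal D^m$. We write
$$R_{\mathcal D}(h)=\mathbb P_{\mathcal D}[yh(x)\le0],\qquad R^\rho_{\mathcal D}(h)=\mathbb P_{\mathcal D}[yh(x)\le\rho],$$
and $\widehat R^\rho_S(h)$ for the empirical version of $R^\rho_{\mathcal D}(h)$. A vector $w$ is identified with the predictor $x\mapsto\langle w,x\rangle$. As in [BMS22], the norm of the output is unconstrained. The notation $O(\cdot)$ hides only absolute constants.

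**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in\mathcal O]+\delta$ for every event $\mathcal O$ and all samples $S,S'$ differing in one example. It is $\varepsilon$-DP, or pure DP, if $\delta=0$.

Suppose that replacing one example changes a score $q$ by at most $a$. The exponential mechanism [MT07] samples with density proportional to $e^{-\eta q}$ relative to a fixed measure, and it is $2a\eta$-DP.

We represent an example by $z=yx/r\in\mathbb B^d(1)$. For $A\subseteq\mathbb B^d(1)$, let $N_S(A)$ be the number of examples of $S$ in $A$. The algorithms use two absolute constants, a small $\theta$ and a large $C_\star$, which are fixed in Appendix B.1. For integers $j\ge0$, define
$$E_j(w)=\{z\in\mathbb B^d(1):\langle w,z\rangle\le1-j\theta\}.$$
These sets decrease with $j$, and $N_S(E_0(rw/\rho))=m\widehat R^\rho_S(w)$. Given $\eta>0$, let $\gamma_\lambda$ denote the Gaussian measure $\mathcal N(0,(2\eta\lambda)^{-1}I_d)$.

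## 3 Private Algorithms with Optimal Margin Guarantees

### 3.1 Pure DP Algorithm Returning a Halfspace

Our first algorithm draws a predictor from a mixture of Gaussians, reweighted by the number of margin errors. The scale $\lambda$ acts as a regularization parameter and is selected in the same draw.

> **Algorithm 1.** Input: sample $S$ of size $m$, radius $r$, privacy parameter $\varepsilon$.
>
> 1. Set $\eta=\varepsilon/4$, and $\lambda_i=2^iC_\star\max(1,1/\eta)$ for $i\ge1$.
> 2. Set $p(\lambda)=\lambda+me^{-\eta\lambda/C_\star}$ and $q(\lambda,v)=(1+C_\star/\lambda)\,N_S(E_0(v))+C_\star\,p(\lambda)$.
> 3. Draw $(i,v)$ from the distribution proportional to $2^{-i}e^{-\eta q(\lambda_i,v)}\gamma_{\lambda_i}(dv)$.
> 4. Return $w^{\mathsf{Priv}}=v$ and $\lambda=\lambda_i$.

**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-DP. Let $\varepsilon\le1$ and $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $\Lambda>0$, $\rho\in(0,\Lambda r]$ and $w\in\mathbb B^d(\Lambda)$,*
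$$R_{\mathcal D}(w^{\mathsf{Priv}})\le\widehat R^\rho_S(w)+O\Big(\Gamma_\varepsilon\big(\widehat R^\rho_S(w),\,\Lambda^2r^2/\rho^2\big)\Big).$$

We prove this in Appendix B.2. For $\varepsilon>1$, running the algorithm with privacy parameter $1$ already improves on (1).

**Overview of the technique.** Gaussian isoperimetry splits the output as $v=w+g$. The part $g$ barely changes the margin of most examples, while $w$ nearly minimizes a norm-regularized margin loss.

We then show that the margin errors of such a near-minimizer almost coincide, on the sample, with a *core*. This is a set whose probability exceeds its empirical frequency by little more than the first two terms of (2). To find it, we approximate the error set of $w$ at geometrically finer accuracies by iterates of a randomized Perceptron. Near-optimality forces consecutive approximations to be close, so chaining loses no logarithm. Outside the core, $w$ makes few sample errors, and a fast-rate bound suffices. For $\varepsilon\le1$, the privacy term absorbs the logarithm in that bound.

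### 3.2 Pure DP Algorithm for Every Privacy Level

For large $\varepsilon$, the privacy term no longer absorbs that logarithm, and errors outside the core must be removed. A majority vote can remove them, provided that the voters agree on the core. Voters trained independently need not agree there. We therefore draw a reference predictor first, and penalize each voter for failing to reproduce its margin errors.

> **Algorithm 2.** Input: sample $S$ of size $m\ge4$, radius $r$, privacy parameter $\varepsilon$.
>
> 1. Take disjoint blocks $S_0,\dots,S_3$ of size $n=\lfloor m/4\rfloor$, and set $\eta=\varepsilon/28$.
> 2. Run Algorithm 1 on $S_0$ with privacy parameter $\varepsilon/7$ to obtain $(\lambda,v)$.
> 3. For $a=1,2,3$, independently draw $v_a$ from the distribution proportional to $e^{-\eta q_a(v')}\gamma_{\theta\lambda}(dv')$, where
> $$q_a(v')=N_{S_a}(E_0(v'))+4N_{S_0}\big(E_0(v)\setminus E_4(v')\big).$$
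> 4. Return $h^{\mathsf{Priv}}(x)=\sum_{a=1}^3\operatorname{sgn}\langle v_a,x\rangle$.

**Theorem 3.2.** *Let $\varepsilon>0$ and $\beta\in(0,1)$. Algorithm 2 is $\varepsilon$-DP. With probability at least $1-\beta$, simultaneously for all $\Lambda>0$, $\rho\in(0,\Lambda r]$ and $w\in\mathbb B^d(\Lambda)$,*
$$R_{\mathcal D}(h^{\mathsf{Priv}})\le\widehat R^\rho_S(w)+O\Big(\Gamma_\varepsilon\big(\widehat R^\rho_S(w),\,\Lambda^2r^2/\rho^2\big)\Big).$$

We prove this in Appendix B.3. Although the algorithm splits the data, the benchmark is the margin loss on the whole sample.

Both theorems also hold with $\widehat R^\rho_S(w)$ replaced by the population optimum $\tau_{\mathcal D}=\inf_{w\in\mathbb B^d(\Lambda)}R^\rho_{\mathcal D}(w)$, for fixed $\Lambda$ and $\rho$. This follows by applying the Chernoff bound to one near-optimal $w$.

## 4 A Matching Lower Bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $k=\Lambda^2r^2/\rho^2\ge16$, $\tau\in[0,\frac12]$, $\varepsilon>0$, $\beta\in(0,\frac1{32}]$ and $0\le\delta\le\beta/(4m)$. Let $d$ be sufficiently large in terms of $k,m,\varepsilon$. For every $(\varepsilon,\delta)$-DP learner, with output $h$ of any form, there is a distribution $\mathcal D$ with $\tau_{\mathcal D}\le\tau$ such that*
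$$\mathbb P\big[R_{\mathcal D}(h)-\tau_{\mathcal D}\ge c\min\{1,\Gamma_\varepsilon(\tau,k)\}\big]>\beta.$$

We prove this in Appendix C. In this range of parameters, the dimension-independent sample complexity for excess error $\alpha$, with $\alpha$ below a small constant, is therefore
$$\Theta\left(\frac{(\tau+\alpha)(k+\log\frac1\beta)}{\alpha^2}+\frac{k\log\frac1\alpha+\log\frac1\beta}{\varepsilon\alpha}\right).$$

This identifies when privacy is free up to constants. Take $\beta$ constant and $m\gg k$. On separable data, privacy is free exactly when $\varepsilon=\Omega(\log(m/k))$. At $\varepsilon=1$, it is free exactly when $\tau=\Omega(k\log^2(m/k)/m)$.

## 5 Conclusion

The rate (2) is optimal in the sample size, the margin, the margin loss, the confidence and the privacy parameter. Approximate DP with $\delta\le\beta/(4m)$ does not improve it. We have not determined whether a single halfspace attains it when $\varepsilon\gg1$, and we have not addressed running time.

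## Appendix A. Useful Lemmas

In Appendices A and B, $k$ denotes a positive integer and $W_k=\mathbb B^d(\sqrt k)$. We write $N=N_S$ and $M(A)=m\,\mathbb P_{\mathcal D}[z\in A]$. We assume that $1/\theta$ is an integer and is at least $100$. Nearest points to closed sets are always chosen measurably.

The letter $c$ denotes numerical constants that do not depend on $\theta$. The letters $C,C_1,C_2,C_3$ denote constants that depend only on $\theta$, and in particular not on $C_\star$. The values of $c$ and $C$ may change between occurrences.

For a fixed set $A$, the Chernoff–Bernstein bounds give, with probability at least $1-2e^{-t}$,
$$|M(A)-N(A)|\le\sqrt{2t\min\{M(A),N(A)\}}+2t.\tag{3}$$

Let $\phi(a,x)=a\log(e+x/a)$. This function is increasing in both arguments and satisfies
$$a\le\phi(a,x)\le a+\sqrt{ax},\qquad \phi(a,x)\le as+xe^{-s}\quad(s\ge1).\tag{4}$$
The last inequality follows from $\log\xi\le s-1+\xi e^{-s}$.

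### A.1 Margin bounds inside a fixed set

Let $C_1=8/\theta^2+17$. Call a set $A$ *$t$-regular* for $S$ if
$$M(A\cap B)\le2N(A\cap B')+C_1\phi(k,M(A))+4t,$$
$$N(A\cap B)\le2M(A\cap B')+C_1\phi(k,M(A))+4t$$
for all $k\ge1$, $w\in W_k$ and $j\in\{1,2\}$, and for both choices
$$(B,B')=(E_{j+1}(w),E_j(w))\quad\text{and}\quad(B,B')=(E_j(w)^c,E_{j+1}(w)^c).$$

**Lemma A.1.** *For $t\ge0$, a fixed set $A$ is $t$-regular with probability at least $1-e^{-t}$.*

*Proof.* Fix $k$, $j$ and one of the two choices. For the first choice, let
$$H_v=A\cap\{z:\langle v,z\rangle\le1-(j+\tfrac12)\theta\}.$$
For the second, let $H_v$ be the complement of this set in $A$. Put $s=\log(e+M(A)/k)$, $\sigma^2=\theta^2/(8s)$, $P=\mathcal N(0,\sigma^2I)$ and $t'=t+k+2$.

Every fixed set $H$ satisfies $\mathbb E\,e^{M(H)/2-N(H)}\le1$ and $\mathbb E\,e^{N(H)-2M(H)}\le1$. By Markov's inequality, with probability at least $1-3e^{-t'}$,
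$$\mathbb E_{v\sim P}\,e^{M(H_v)/2-N(H_v)}\le e^{t'},\qquad\mathbb E_{v\sim P}\,e^{N(H_v)-2M(H_v)}\le e^{t'},\qquad N(A)\le2M(A)+t'.$$

For $w\in W_k$, let $Q=\mathcal N(w,\sigma^2I)$. Then $\kappa=\mathrm{KL}(Q\|P)\le4\phi(k,M(A))/\theta^2$. The inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ gives
$$\mathbb E_QM(H_v)\le2\mathbb E_QN(H_v)+2\kappa+2t',\qquad\mathbb E_QN(H_v)\le2\mathbb E_QM(H_v)+\kappa+t'.$$

Under $Q$, the margin of a given $z$ moves by at least $\theta/2$ in a given direction with probability at most $e^{-s}$. Thus, for $\nu\in\{M,N\}$,
$$\nu(A\cap B)-e^{-s}\nu(A)\le\mathbb E_Q\nu(H_v)\le\nu(A\cap B')+e^{-s}\nu(A).$$
We have $e^{-s}M(A)\le k$ and $e^{-s}N(A)\le2k+t'$. Both required inequalities therefore hold with additive term
$$5k+2\kappa+4t'\le C_1\phi(k,M(A))+4t.$$
The total failure probability is at most $12\sum_{k\ge1}e^{-t-k-2}\le e^{-t}$. ∎

### A.2 The core of an error set

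**Lemma A.2.** *Let $\ell\ge1$. With probability at least $1-e^{-\ell}$, the following holds for all $k\ge1$ and $w\in W_k$. Put*
$$K_w=N(E_1(w)),\qquad G=K_w-\min_{u\in W_k}N(E_3(u)),\qquad\Delta=\sqrt{(K_w+k+\ell)(k+\ell)}.$$

*(a) There is $u\in W_k$ such that $V=E_3(u)$ and $V^c$ are $C\Delta$-regular, and*
$$N(V\setminus E_1(w))\le C\Delta,\qquad M(V)\le K_w+G+C\Delta.$$

*(b) We have $\inf_{u\in W_k}M(E_3(u))\le K_w+C\Delta$.*

*Proof.* **The prior.** Fix $k$. Consider the Markov chain that starts at $0$ and moves from $u$ to the projection of $u+\theta z$ onto $W_k$. Here $z$ is drawn from the population conditioned on $E_3(u)$, and the chain stays put if $M(E_3(u))=0$. Let $T=k/\theta^2$, and let $\pi_k$ be the law of the state at a uniform time in $\{0,\dots,T\}$. This law does not depend on $S$.

Put $b=k+\ell$ and $t_i=C_2(i+1)b$ for $i\ge0$. Call $u$ *$i$-bad* if $E_3(u)$ or its complement is not $t_i$-regular. Call a pair $(u,u')$ *$i$-bad* if (3), with $t=t_i$, fails for one of the sets
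$$E_3(u),\qquad E_3(u)\setminus E_3(u'),\qquad E_3(u')\setminus E_3(u).$$
By Lemma A.1, (3) and Markov's inequality,
$$\pi_k(i\text{-bad vectors})\le e^{-t_i/2},\qquad(\pi_k\otimes\pi_k)(i\text{-bad pairs})\le e^{-t_i/2}\tag{5}$$
for all $k$ and $i$, except with probability $8\sum_{k,i}e^{-t_i/2}$. This is at most $e^{-\ell}$ for large $C_2$. Assume (5) from now on.

**Approximations at each scale.** Fix $w\in W_k$ and write $E=E_1(w)$. Let $I\ge0$ be the largest integer with $4^Ib\le\Delta$. For $0\le i\le I$, let $g_i=C_34^{-i}\Delta^2/b$, where $C_3\ge1$ is chosen after $C_2$. Then
$$g_i\ge C_3\Delta,\qquad g_I\le4C_3\Delta,\qquad t_i\le C_2\Delta,\qquad4^ik\le\Delta,\qquad K_w\le4^ig_i.\tag{6}$$
Let $U_i$ be the set of $u\in W_k$ that are not $i$-bad and satisfy $N(E_3(u)\setminus E)\le g_i$. We claim that
$$\pi_k(U_i)\ge e^{-t_i/8}.\tag{7}$$

Suppose that $u$ is neither $i$-bad nor in $U_i$. Write $V=E_3(u)$ and $a=N(V\setminus E)>g_i$. Then $N(V)\le a+K_w\le2\cdot4^ia$. Regularity of $V$, applied to the zero vector, gives
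$$M(V)\le2N(V)+C_1\big(k+\sqrt{kM(V)}\big)+4t_i.$$
By (6), for large $C_3$,
$$M(V)\le4N(V)+(2C_1+C_1^2)k+8t_i\le9\cdot4^ia.$$
Regularity applied to $w$ now gives, again by (6) and for large $C_3$,
$$a\le2M(V\setminus E_2(w))+C_1\big(k+3\sqrt{4^ika}\big)+4t_i\le2M(V\setminus E_2(w))+a/2.$$
Hence the next point $z$ drawn by the chain lies outside $E_2(w)$ with probability at least $4^{-i}/36$. Call such a step *good*.

In a good step, $\langle w-u,z\rangle>\theta$, so
$$\|u+\theta z-w\|^2\le\|u-w\|^2-\theta^2.$$
Projection onto $W_k$ does not increase the distance to $w$. Since $\|w\|^2\le k$, the first $T+1$ steps cannot all be good.

With probability at least $(4^{-i}/36)^{T+1}$, each of the first $T+1$ steps is good for as long as the chain has visited neither $U_i$ nor an $i$-bad vector. On this event, such a visit occurs by time $T$. Therefore
$$\pi_k(U_i)+e^{-t_i/2}\ge\frac{(4^{-i}/36)^{T+1}}{T+1}\ge2e^{-t_i/8},$$
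provided that $C_2$ is a sufficiently large multiple of $\theta^{-2}$. This proves (7).

**Chaining.** For $0\le i\le I$, draw $u_i$ independently from $\pi_k$ conditioned on $U_i$. Also draw $u_{-1}\sim\pi_k$ independently. By (5) and (7), the pair $(u_i,u_{i-1})$ is $i$-bad with probability at most $e^{-t_i/4}$. These probabilities sum to less than one, so we can fix a sequence with no bad pair.

Let $V_i=E_3(u_i)$ for $i\ge0$, let $V_{-1}=\emptyset$, and set
$$G'=\max_{0\le i\le I}(K_w-N(V_i))_+.$$
Since $G\ge0$, we have $G'\le G$. For $i\ge0$,
$$N(V_i\setminus E)\le g_i,\qquad N(E\setminus V_i)=K_w-N(V_i)+N(V_i\setminus E)\le G'+g_i.$$
It follows that each of $V_i\setminus V_{i-1}$ and $V_{i-1}\setminus V_i$ contains at most $G'+5g_i$ sample points. For $i=0$, this holds because $N(V_0)\le K_w+g_0\le2g_0$.

Summing (3) along the sequence gives, for every $0\le j\le I$,
$$\begin{aligned}M(V_j)-N(V_j)&\le2\sum_{i=0}^I\Big(\sqrt{2(G'+5g_i)t_i}+2t_i\Big)\\&\le G'+6\Big(\sum_{i=0}^I\sqrt{t_i}\Big)^2+7\sum_{i=0}^I\sqrt{g_it_i}\ \le\ G'+C\Delta.\end{aligned}$$
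The last step uses
$$g_it_i=C_2C_3(i+1)4^{-i}\Delta^2,\qquad\Big(\sum_{i=0}^I\sqrt{t_i}\Big)^2\le C_2(I+1)^3b\le2C_24^Ib\le2C_2\Delta.$$

For (a), take $u=u_I$ and use (6) together with $N(V_I)\le K_w+g_I$. For (b), take $j=I$ if $G'=0$. Otherwise, take an index $j$ with $N(V_j)=K_w-G'$. ∎

### A.3 Exponential mechanisms with a Gaussian base measure

**Lemma A.3.** *Let $\omega_i>0$ sum to one, and let $\lambda_i>0$. Let $\mathcal G_i\subseteq\mathbb R^d$ be closed symmetric sets with $\gamma_{\lambda_i}(\mathcal G_i)\ge1/2$. For a score $q\ge0$, draw $(i,v)$ from the distribution proportional to $\omega_ie^{-\eta q(i,v)}\gamma_{\lambda_i}(dv)$. Let $w$ be a shortest vector with $v-w\in\mathcal G_i$. With probability at least $1-e^{-\ell}$, for all $j$ and $w'$,*
$$q(i,v)+(1-\theta)\lambda_i\|w\|^2\le\sup_{g\in\mathcal G_j}q(j,w'+g)+\lambda_j\|w'\|^2+\frac1\eta\Big(\ell+\log\frac2{\theta\omega_j}\Big).$$

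*Proof.* Gaussian isoperimetry [Bor75] implies that any set $\mathcal G$ with $\gamma_\lambda(\mathcal G)\ge1/2$ satisfies
$$\gamma_\lambda\{v:\operatorname{dist}(v,\mathcal G)>s\}\le e^{-\eta\lambda s^2}\qquad(s\ge0).$$
Hence $\int e^{(1-\theta)\eta\lambda\operatorname{dist}(v,\mathcal G)^2}\gamma_\lambda(dv)\le1/\theta$. If $Z$ is the normalizing constant of the mechanism, then
$$\mathbb E\exp\big(\eta q(i,v)+(1-\theta)\eta\lambda_i\|w\|^2\big)\le\frac1{\theta Z}.$$
By symmetry of $\mathcal G_j$,
$$\gamma_{\lambda_j}(w'+\mathcal G_j)=e^{-\eta\lambda_j\|w'\|^2}\int_{\mathcal G_j}\cosh(2\eta\lambda_j\langle w',g\rangle)\,\gamma_{\lambda_j}(dg)\ge\tfrac12e^{-\eta\lambda_j\|w'\|^2}.$$
Thus, for all $j$ and $w'$,
$$Z\ge\tfrac12\omega_j\exp\Big(-\eta\sup_{g\in\mathcal G_j}q(j,w'+g)-\eta\lambda_j\|w'\|^2\Big).$$
Markov's inequality completes the proof. ∎

### A.4 Overlap of independent error sets

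The following argument is adapted from [RZ26].

**Lemma A.4.** *Let $X\ge1$. Let $B$ be a random set such that, for every fixed set $A$ and every $t\ge0$,*
$$\mathbb P\big[M(A\cap B)>6\phi(X,M(A))+4t\big]\le e^{-t}.$$
*If $B'$ is an independent copy of $B$, then $\mathbb P[M(B\cap B')>cX]\le e^{-X}$.*

*Proof.* Let $s\ge1$, let $\Omega$ be an event of probability at least $e^{-s}$, and put $f(z)=\mathbb P[z\in B\mid\Omega]$. For $\xi\in(0,1]$, let $A=\{f\ge\xi\}$. Integrating the tail bound and using (4),
$$\begin{aligned}\xi M(A)\le\mathbb E[M(A\cap B)\mid\Omega]&\le6\phi(X,M(A))+4(s+1)\\&\le6X\log(12/\xi)+\tfrac12\xi M(A)+4(s+1).\end{aligned}$$
Consequently,
$$\int f^{3/2}\,dM=\int_0^1\tfrac32\sqrt\xi\,M(f\ge\xi)\,d\xi\le c(X+s).\tag{8}$$

Let $P_j(z_1,\dots,z_j)=\mathbb P[z_1,\dots,z_j\in B]$. Then $P_j=P_{j-1}f(z_j)$, where $f$ corresponds to the event $\Omega=\{z_1,\dots,z_{j-1}\in B\}$. Also, $P_j\ge e^{-s}$ implies $P_{j-1}\ge e^{-s}$. Induction with (8) gives
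$$\int P_j^{3/2}\,\mathbf 1[P_j\ge e^{-s}]\,dM^{\otimes j}\le(c(X+s))^j.$$

Take $j=\lceil X\rceil$, so that $(X+s)^j\le(4j)^je^{s/4}$. Splitting according to the size of $P_j$,
$$\mathbb E\,M(B\cap B')^j=\int P_j^2\,dM^{\otimes j}\le\sum_{s=1}^\infty e^{-(s-1)/2}(c(X+s))^j\le(24cj)^j.$$
Markov's inequality proves the claim. ∎

## Appendix B. Analysis of the Algorithms

Throughout this appendix, $\ell=\log(14/\beta)$.

### B.1 The output of Algorithm 1

This subsection applies to every $\eta>0$. Given $\lambda$ and a measure $\nu$ of total mass at most $3m$, call a vector $g$ *flat* if
$$\nu\{z:|\langle g,z\rangle|>\theta\}\le12p(\lambda).$$
The flat vectors form a symmetric set, which is closed by Fatou's lemma. Under either $\gamma_\lambda$ or $\gamma_{\theta\lambda}$, the left-hand side has expectation at most $6me^{-\theta^3\eta\lambda}$. This is at most $6p(\lambda)$ if $C_\star\ge\theta^{-3}$, so the flat set has measure at least $1/2$ under both Gaussians.

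If $v-w$ is flat, then for every $j$,
$$\nu(E_{j+1}(v)\setminus E_j(w))\le12p(\lambda),\qquad\nu(E_{j+1}(w)\setminus E_j(v))\le12p(\lambda).\tag{9}$$

Let $(\lambda,v)$ be the output of Algorithm 1. Let $w$ be a shortest vector such that $v-w$ is flat for $\nu=M+N$. Put
$$k=\lfloor\|w\|^2\rfloor+1,\qquad F=E_0(v),\qquad K=N(F),\qquad p=p(\lambda),$$
$$\Psi=q(\lambda,v)+(1-\theta)\lambda\|w\|^2=K+C_\star(K/\lambda+p)+(1-\theta)\lambda\|w\|^2.$$

Call a quantity *small* if it is bounded above by
$$c\,\theta\lambda k+C\big(K/\lambda+p+\sqrt{K\ell}+\ell+\ell/\eta\big).\tag{10}$$
The constant $c$ must not depend on $\theta$. Sums and numerical multiples of small quantities are small. We use finitely often that $\lambda\ge C_\star$ exceeds a constant depending on $\theta$.

**Lemma B.1.** *With probability at least $1-2e^{-\ell}$, both of the following hold.*

*(a) There is $u\in W_k$ such that $V=E_3(u)$ and $V^c$ are $t$-regular for a small $t$, and the three quantities*
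$$M(V)-K,\qquad N(V\setminus F),\qquad N(F\setminus E_9(u))$$
*are small.*

*(b) Whenever $u_*\in W_{k_*}$ and $N(E_9(u_*))\le K_*$,*
$$\Psi\le K_*+O\Big(\sqrt{K_*k_*}+k_*+\frac{\phi(k_*,\eta m)+\ell}{\eta}\Big).$$

*Proof.* Assume the conclusions of Lemmas A.2 and A.3, the latter applied with the flat sets and $\omega_i=2^{-i}$.

For any $u$, let $w'=\frac{1+\theta}{1-9\theta}u$. Then $\|w'\|^2\le(1+24\theta)\|u\|^2$. If $z\notin E_9(u)$ and $|\langle g,z\rangle|\le\theta$, then $z\notin E_0(w'+g)$. Also, $\eta^{-1}\log(2^{j+1}/\theta)\le\lambda_j$ for large $C_\star$. Lemma A.3 therefore gives, for every $u$ and every grid point $\lambda'$,
$$\Psi\le\Big(1+\frac{C_\star}{\lambda'}\Big)\big(N(E_9(u))+12p(\lambda')\big)+C_\star p(\lambda')+(1+24\theta)\lambda'\|u\|^2+\lambda'+\frac\ell\eta.\tag{11}$$

For (b), take $u=u_*$, and let $\lambda'$ be the smallest grid point that is at least
$$\max\Big\{\sqrt{K_*/k_*},\ (C_\star/\eta)\log(e+\eta m/k_*)\Big\}.$$
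Then $K_*/\lambda'\le\sqrt{K_*k_*}$ and $p(\lambda')\le\lambda'+k_*/\eta$. Moreover,
$$\lambda'k_*=O\big(\sqrt{K_*k_*}+k_*+\phi(k_*,\eta m)/\eta\big).$$
Substituting in (11) proves (b).

For (a), take $\lambda'=\lambda$ in (11). Since $\|w\|^2\ge k-1$ and $\lambda\le p$,
$$K-\min_{u\in W_k}N(E_9(u))\le25\theta\lambda k+14p+\ell/\eta,\tag{12}$$
which is small.

Now apply Lemma A.2 to $w$. By (9), $K_w\le K+12p$. Since $E_9(u)\subseteq E_3(u)$ for every $u$, (12) shows that $G$ is small. The quantity $C\Delta$ is also small, because
$$C\sqrt{K_wk}\le\theta\lambda k+\frac{C^2K_w}{\theta\lambda},\qquad Ck\le\theta\lambda k,\qquad\sqrt{K_w\ell}\le\sqrt{K\ell}+12p+\ell.$$

Take $u$ and $V$ from Lemma A.2(a). The claims about regularity and $M(V)$ follow. By (9), $N(V\setminus F)\le C\Delta+12p$. Finally,
$$N(F\setminus E_9(u))\le K-N(E_9(u))+N(V\setminus F),$$
which is small by (12). ∎

**Choice of the constants.** Each of the next two proofs bounds the error, multiplied by the size of the sample given to Algorithm 1, by $K$ plus an expression of the form (10). Fix $\theta$ so that $c\theta\le1/2$ in both of these final expressions. Then choose $C_\star$ to exceed their constants $C$ by at least one, and to meet the finitely many other lower bounds required of it.

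Since $\lambda k\le\lambda\|w\|^2+p$, each final bound is then at most $\Psi+C(\sqrt{\Psi\ell}+\ell+\ell/\eta)$. By Lemma B.1(b), this is at most
$$K_*+O\Big(\sqrt{K_*(k_*+\ell)}+k_*+\ell+\frac{\phi(k_*,\eta m)+\ell}{\eta}\Big),\tag{13}$$
simultaneously for all $u_*,k_*,K_*$ as in that statement.

### B.2 Proof of Theorem 3.1

The score has sensitivity at most $2$, so the pair $(\lambda,v)$ is $4\eta$-DP, and $4\eta=\varepsilon$.

Assume the event of Lemma B.1. Every point misclassified by $v$ lies in $E_3(v)$. By (9) and the regularity of $V^c$,
$$\begin{aligned}mR_{\mathcal D}(v)&\le M(V)+M(E_2(w)\setminus V)+12p\\&\le M(V)+2N(E_1(w)\setminus V)+C_1\phi(k,m)+4t+12p.\end{aligned}$$
The count $N(E_1(w)\setminus V)$ is at most $12p+N(F\setminus E_9(u))$, so it is small. Applying (4) with $s=\theta\lambda/C_1$ gives
$$C_1\phi(k,m)\le\theta\lambda k+C_1me^{-\theta\lambda/C_1}\le\theta\lambda k+C_1p.$$
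The last step uses $C_\star\ge C_1/\theta$ and $\eta\le1$. This is the only use of the assumption $\varepsilon\le1$.

Thus $mR_{\mathcal D}(v)-K$ is small, and $mR_{\mathcal D}(v)$ is bounded by (13). Given a comparator $w_*\in\mathbb B^d(\Lambda)$ and a margin $\rho$, take
$$u_*=rw_*/\rho,\qquad k_*=\lceil\Lambda^2r^2/\rho^2\rceil,\qquad K_*=m\widehat R^\rho_S(w_*).$$
Dividing by $m$ proves the theorem. ∎

### B.3 Proof of Theorem 3.2

The first draw is $4\eta$-DP. Given its outcome, each score $q_a$ has sensitivity at most $4$. By composition, the privacy loss is at most $4\eta+3\cdot8\eta=\varepsilon$.

We apply Appendix B.1 to $S_0$, with $m$ replaced by $n$. Thus $N=N_{S_0}$ and $M(A)=n\,\mathbb P_{\mathcal D}[z\in A]$. Write $N_a=N_{S_a}$. Condition on $(S_0,\lambda,v)$ in the event of Lemma B.1, and fix $u$, $V$ and $t$ from that lemma. The three pairs $(S_a,v_a)$ are now independent and identically distributed.

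**Each voter has a low score.** Define flatness using $\nu=M+N+N_a$. Let $w_a$ be a shortest vector such that $v_a-w_a$ is flat, and put $k_a=\lfloor\|w_a\|^2\rfloor+1$.

Let $u'=\frac{1+\theta}{1-3\theta}u$, and suppose that $|\langle g,z\rangle|\le\theta$. If $z\notin V$, then $z\notin E_0(u'+g)$. If $z\in E_9(u)$, then $z\in E_4(u'+g)$, because $(1+\theta)(1-9\theta)\le(1-5\theta)(1-3\theta)$. Hence every flat $g$ satisfies
$$q_a(u'+g)\le N_a(V)+4N(F\setminus E_9(u))+48p.$$
Also, $\theta\lambda\|u'\|^2\le2\theta\lambda k$ is small. Apply Lemma A.3 to the single Gaussian $\gamma_{\theta\lambda}$. With probability at least $1-e^{-\ell}$,
$$q_a(v_a)+\tfrac34\theta\lambda k_a\le N_a(V)+\text{small}.\tag{14}$$

**Each voter makes few sample errors outside the core.** With probability at least $1-e^{-\ell}$, the set $V$ is $\ell$-regular for $S_a$. Put $\phi_a=\phi(k_a,M(V))$. Using (9), regularity for $S_a$, regularity for $S_0$, and then (9) again,
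$$\begin{aligned}N_a(V\setminus E_0(v_a))&\le N_a(V\setminus E_1(w_a))+12p\\&\le2M(V\setminus E_2(w_a))+C_1\phi_a+4\ell+12p\\&\le4N(V\setminus E_3(w_a))+3C_1\phi_a+8t+4\ell+12p\\&\le4N(F\setminus E_4(v_a))+3C_1\phi_a+\text{small}.\end{aligned}$$
The last line also uses that $N(V\setminus F)$ is small. By (4),
$$3C_1\phi_a\le\tfrac14\theta\lambda k_a+CM(V)/\lambda.$$
The term $CM(V)/\lambda$ is small, since $M(V)-K$ is small and $C/\lambda\le1$.

Now use the identity
$$N_a(E_0(v_a)\setminus V)=N_a(E_0(v_a))-N_a(V)+N_a(V\setminus E_0(v_a)).$$
Together with (14) and the definition of $q_a$, it shows that with probability at least $1-2e^{-\ell}$,
$$N_a(E_0(v_a)\setminus V)+\tfrac12\theta\lambda k_a\le X.\tag{15}$$
Here $X$ is an expression of the form (10), so it is fixed by our conditioning. We enlarge it so that $X\ge\ell+12p$.

**The vote removes errors outside the core.** Let $B_a=E_3(v_a)\setminus V$ if (15) holds, and let $B_a=\emptyset$ otherwise. Fix a set $A$ and $s\ge0$. With probability at least $1-e^{-s}$, the set $A\setminus V$ is $s$-regular for $S_a$. When this and (15) both hold, (9) gives
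$$\begin{aligned}M(A\cap B_a)&\le M\big((A\setminus V)\cap E_2(w_a)\big)+12p\\&\le2N_a(E_1(w_a)\setminus V)+C_1\phi(k_a,M(A))+4s+12p\\&\le5X+C_1\phi(k_a,M(A))+4s.\end{aligned}$$
Put $\xi=\theta\lambda/2$. By (15), $k_a\le X/\xi$. For large $C_\star$ and all $x\ge0$,
$$C_1\phi(k_a,x)\le C_1\frac{1+\log\xi}{\xi}\,\phi(X,x)\le\phi(X,x).$$
So $B_a$ satisfies the hypothesis of Lemma A.4. With probability at least $1-3e^{-\ell}$, all three pairwise intersections of $B_1,B_2,B_3$ have $M$-measure at most $cX$.

The vote errs only where at least two voters err. If (15) holds for all three voters, it follows that
$$nR_{\mathcal D}(h^{\mathsf{Priv}})\le M(V)+3cX\le K+\text{small}.$$
Hence $nR_{\mathcal D}(h^{\mathsf{Priv}})$ is bounded by (13), with $m$ replaced by $n$. The total failure probability so far is at most $11e^{-\ell}$.

**The full-sample benchmark.** For each integer $j\ge1$, fix in advance a vector $u^{(j)}\in W_j$ that minimizes $\mathbb P_{\mathcal D}[z\in E_3(\cdot)]$ over $W_j$ to within $1/m$. Apply (3) on $S_0$ to each set $E_3(u^{(j)})$, with parameter $j+\ell$. Also apply Lemma A.2(b) to the whole sample $S$. Together, these statements fail with probability at most $3e^{-\ell}$.

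Given $w_*\in\mathbb B^d(\Lambda)$ and $\rho$, let $\tau=\widehat R^\rho_S(w_*)$, $k_*=\lceil\Lambda^2r^2/\rho^2\rceil$, $b=k_*+\ell$ and $u_*=u^{(k_*)}$. Lemma A.2(b), applied to $rw_*/\rho$, gives
$$\mathbb P_{\mathcal D}[z\in E_3(u_*)]\le\tau+O\big(\sqrt{\tau b/m}+b/m\big).$$
By (3),
$$N(E_9(u_*))\le N(E_3(u_*))\le n\tau+O\big(\sqrt{n\tau b}+b\big).$$
Use the right-hand side as $K_*$ in (13), and divide by $n\ge m/7$. This gives the claimed bound, with total failure probability at most $14e^{-\ell}=\beta$. ∎

## Appendix C. Proof of Theorem 4.1

By scaling, assume that $r=\Lambda=1$, so that $\rho=k^{-1/2}$. We may take the learner's predictions to be $\pm1$, since breaking ties cannot increase its error. Let $\ell=\log(1/\beta)$ and $s=\lfloor k/16\rfloor$. Then $s\ge k/32$ and $8s+2<k$. Up to a constant factor, $\Gamma_\varepsilon(\tau,k)$ is the largest of the terms treated below, so it suffices to prove each lower bound separately.

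**Statistical terms.** These follow from the classical construction (see [DGL96, Chapter 14]). Let $(s',b)$ be either $(s,s)$ or $(1,\ell)$. For $\sigma\in\{\pm1\}^{s'}$, give the basis vector $e_0$ mass $1-\mu$ and label $+1$. For $1\le j\le s'$, give $e_j$ mass $\mu/s'$ and label $\sigma_j$ with probability $(1+\zeta)/2$.

The unit vector proportional to $e_0+\sum_j\sigma_je_j$ realizes the Bayes classifier with margin greater than $\rho$. So $\tau_{\mathcal D}=\mu(1-\zeta)/2$, and the excess error is $\mu\zeta$ times the fraction of wrongly predicted signs $\sigma_j$, or more. We choose the parameters as follows.

- If $\tau m\le b$, take $\zeta=1$ and $\mu=\min\{\frac12,\frac b{4m}\}$. The sample misses a given $e_j$ with probability at least $e^{-b/(2s')}$.
- If $\tau m>b$, take $\mu=\tau$ and $\zeta=\sqrt{b/(6\tau m)}$. The sample distributions for the two values of $\sigma_j$ have KL divergence at most $3m\mu\zeta^2/s'=b/(2s')$.

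In both cases, $\tau_{\mathcal D}\le\tau$ and
$$\mu\zeta\ge\tfrac18\min\big\{1,\sqrt{\tau b/m}+b/m\big\}.$$
For uniform $\sigma$, each sign is predicted wrongly with probability at least $\frac14e^{-b/(2s')}$. In the second case, this follows from the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

For $(s',b)=(s,s)$, the expected fraction of wrong signs exceeds $0.15$. The fraction is therefore at least $0.1$ with probability at least $0.05>\beta$. For $(s',b)=(1,\ell)$, the single sign is wrong with probability at least $\sqrt\beta/4>\beta$. In each case, some fixed $\sigma$ satisfies the same bound.

**A consequence of privacy.** Suppose that $\mathcal D$ and $\mathcal D'$ differ only in the labels of a set of mass $\mu$. Their samples can be coupled so that, with probability at least $7/8$, they differ in at most $8m\mu$ positions. By group privacy, every output event $\mathcal O$ satisfies
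$$\mathbb P_{\mathcal D}[\mathcal O]\le e^{8\varepsilon m\mu}\big(\mathbb P_{\mathcal D'}[\mathcal O]+8m\mu\delta\big)+\tfrac18.\tag{16}$$

**The term $\ell/(\varepsilon m)$.** Use the construction above with $s'=1$, $\zeta=1$ and $\mu=\min\{\frac12,\frac\ell{16\varepsilon m}\}$. Suppose that, for both values of $\sigma_1$, the learner predicts $\sigma_1$ at $e_1$ with probability at least $1-\beta$. Then (16) gives $1-\beta\le2\sqrt\beta+\frac18$, which is false for $\beta\le1/32$. For one of the two distributions, the excess error is therefore at least $\mu$ with probability greater than $\beta$.

**The term $k\log(e+\varepsilon m/k)/(\varepsilon m)$.** Let $Y=16\varepsilon m/s$, and let $J\ge2$ be the smallest integer with $J\log J\ge Y$. Take the uniform distribution on the points
$$x_{i,j}=(e_0+e_{i,j})/\sqrt2,\qquad i\in[s],\ j\in[J],$$
where $e_0$ and the $e_{i,j}$ are orthonormal. For $\sigma\in[J]^s$, label $x_{i,j}$ positive exactly when $j=\sigma_i$. The unit vector proportional to $2\sum_ie_{i,\sigma_i}-e_0$ has margin $(8s+2)^{-1/2}>\rho$, so $\tau_{\mathcal D}=0$.

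Suppose that, for every $\sigma$, the error is below $1/(8J)$ with probability at least $1-\beta$. Replace any output that has more than $2s$ positive predictions on these points by the all-negative classifier. This preserves privacy and leaves successful outputs unchanged. The modified learner always errs on at most $3s$ points. Its expected number of wrong points is thus at most $s/8+3\beta s\le7s/32$.

Let $\alpha_+$ be its probability of predicting $+1$ at a positive point, and $\alpha_-$ the same probability at a negative point. Both are averaged over $\sigma$ and the point. Then
$$(1-\alpha_+)+(J-1)\alpha_-\le7/32,$$
so $\alpha_+\ge25/32$ and $J\alpha_-\le14/32$.

Changing $\sigma_i$ relabels a set of mass $\mu=2/(sJ)$. Apply (16) to the event $h(x_{i,\sigma_i})=+1$, and average over $\sigma$, $i$ and the new value of $\sigma_i$. Since $e^{8\varepsilon m\mu}\le J$,
$$\alpha_+\le J\alpha_-+\frac{16m\delta}s+\frac18\le\frac{22}{32},$$
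a contradiction.

Hence, for some $\sigma$, the error is at least $1/(8J)$ with probability greater than $\beta$. If $J=2$, this is a constant. Otherwise, $(J-1)\log(J-1)<Y\le J^2$, which gives $1/J\ge c\log(e+Y)/Y$. Since $Y=\Theta(\varepsilon m/k)$, the proof is complete. ∎
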